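\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Designing Networks of Coupled Phase-Oscillators that Withstand Arbitrary Time-Varying Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nagpal, Nair, Parise and Anderson allocate a budget of edge weight so as to minimize the mean-square response of a network of phase-oscillators to infinitesimal noise. We ask what it costs to bound every phase difference, at all times and in the nonlinear model, under every time-varying perturbation of a given size. On any graph with $n$ nodes, we prove that a fraction $\epsilon$ of the budget of any design can be reallocated so that each phase difference swings by at most $O(\epsilon^{-1/2}\log n)$ times the largest relative load that the perturbation puts on a cut. This holds for loads up to an inverse power of $\log n$, and the vulnerability of every node is nearly preserved. Without the reallocation, the design of least vulnerability can amplify a step by a factor of order $\sqrt n$. For any uncertainty set, the budget that ensures synchronicity is therefore within $O(\log n)$ of the elementary cut bound when the angle limit is at most of order $(\log n)^{-1/2}$, and within $O(\log^{3/2}n)$ otherwise. The factor $\log n$ is necessary even on a path, where the cut bound is exact for steady states. The main tool is a localization inequality for the whole impulse response of a weighted graph. The weights are obtained from a fixed point theorem.
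\end{abstract}

\begin{IEEEkeywords}
Coupled phase-oscillators, high voltage electric grid, localization of electrical flows, peak-to-peak gain, renewable energy, robust network design
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{N}{etworks} of coupled phase-oscillators describe systems that must keep a common rhythm while their components are disturbed. The high voltage electric grid is the leading engineered example. Whoever distributes a limited amount of coupling over such a network faces two questions:
\begin{enumerate}
\item How large may the disturbances be before two neighbors are pulled apart?
\item How close can a good allocation come to the limit set by the capacities of the network's cuts?
\end{enumerate}

We study both questions for a simple connected graph $G=(V,E)$ with $n\geq2$ nodes, $m$ edges, edge weights $b_{ij}\geq0$, and dynamics
\begin{equation}\label{eq:model}
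\dot\theta_i=\omega_i(t)-\sum_{j:(i,j)\in E}b_{ij}\sin(\theta_i-\theta_j),\quad i\in V.
\end{equation}
In a grid, $b_{ij}$ is the susceptance of a line and $\omega(t)=\omega^{(0)}+\tilde\omega(t)$ is a scheduled power injection plus the fluctuation of renewable generation. We work in a rotating frame, so that all vectors of natural frequencies sum to zero. Phases are treated as real numbers, so that a phase slip counts as a large phase difference.

\textbf{Notation.} Orient each edge $l=(i,j)$, put $a_l=e_i-e_j$, and let $A$ be the $n\times m$ matrix with columns $a_l$. The vector of phase differences is $y=A^T\theta$. Products, functions and inequalities of edge vectors are entrywise, so \eqref{eq:model} reads $\dot\theta=\omega-A(b\sin y)$. The Laplacian is $\LL(b)=A\diag(b)A^T$, and $\dagger$ denotes the pseudoinverse. The graph $G(b)$ has node set $V$ and the edges of positive weight. The designs of unit budget are
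\[
\X=\{b\in\mathbb R^m: b\geq0,\ \one^Tb=1,\ G(b)\text{ connected}\}.
\]
For $S\subset V$, $\omega(S)$ is the sum of $\omega_i$ over $S$, and $b(\partial S)$ is the weight of the edges leaving $S$.

\subsection{Vulnerability Measure}
Let $\theta^{(0)}$ be a stable synchronized state for $\omega^{(0)}$, with phase differences $y^{(0)}$. Tyloo, Pagnier and Jacquod~\cite{Tyloo} computed the mean-square frequency deviation caused by weak, slowly varying noise at a node $k$. Up to a constant that does not depend on the network, this vulnerability and its small angle version are
\[
\M_k(b)=\LL(b\cos y^{(0)})^\dagger_{kk},\qquad \hat\M_k(b)=\LL(b)^\dagger_{kk}.
\]
Nagpal, Nair, Parise and Anderson~\cite{Nagpal} showed that, for a set $V'$ of exposed nodes, minimizing $\max_{k\in V'}\hat\M_k$ over $\X$ is a semidefinite program. Their aim was a grid that stays synchronized under renewable generation, and they left the treatment of injections that change over time to future work.

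The measure is an average over time and nodes in a linearized model. It does not say whether a particular line keeps its phase difference within bounds when the perturbation has finite size. We supply that guarantee while giving up little vulnerability.

\subsection{Existing Literature and Contributions}
Design under uncertain natural frequencies has mostly been studied for steady states. Fazlyab, D\"orfler and Preciado~\cite{Fazlyab} formulate it as a nonconvex problem and propose a relaxation. Ogbonna, Bindel and Anderson~\cite{Ogbonna} impose a sufficient condition on the algebraic connectivity. For a given network, Jafarpour and Bullo~\cite{Jafarpour} certify steady states through the cutset projection $A^T\LL^\dagger A\diag(b)$, and Lee, Aolaritei, Vu and Turitsyn~\cite{Lee} certify robustness to bounded time-varying disturbances through a small-gain condition. These certificates are evaluated on given weights. They do not tell how much robustness some choice of weights can achieve.

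The closest results concern static electrical flows. Schild, Rao and Srivastava~\cite{SRS} proved that the matrix with entries $\sqrt{b_lb_p}\,|a_l^T\LL^\dagger a_p|$ has norm $O(\log^2n)$, a property called localization. Gurel-Gurevich, Nachmias and Sachdeva~\cite{GNS} improved the bound to $2\ln n$. Goranci, Henzinger, R\"acke and Sricharan~\cite{GHRS} combined it with Brouwer's theorem to show that every graph has weights whose electrical flow is an $O(\log n)$-competitive oblivious routing. We use the same passage from an averaged inequality to a fixed point. Static bounds, however, say nothing about transients. On a tree the cutset projection is the identity, and yet Section~\ref{sec:interp} exhibits a path with transient amplification of order $\sqrt n$.

This paper makes three contributions. First, we prove that localization holds for the entire impulse response of every weighted graph (Theorem~\ref{thm:loc}). The proof turns time into a direction of a directed network. Second, we show that any design can be modified slightly so that the nonlinear dynamics withstand all time-varying perturbations of a given size, with logarithmic amplification (Theorem~\ref{thm:main} and Corollary~\ref{cor:budget}). To our knowledge, no polylogarithmic guarantee of this kind was known for general graphs. Third, we prove that the logarithm cannot be avoided by any choice of weights on a path (Theorem~\ref{thm:lower}). Thus, at small angles, arbitrary topology and arbitrary time dependence together cost no more in order of magnitude than time dependence already costs on a path.

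Section~\ref{sec:problem} poses the problem. Section~\ref{sec:framework} proves the upper bounds, and Section~\ref{sec:interp} the lower bounds. Section~\ref{sec:grid} draws two consequences for the electric grid.

\section{Problem Formulation}\label{sec:problem}
We measure a perturbation against the capacities of a reference design $u\in\X$. The \emph{load} of $\omega\perp\one$ is
\begin{align}\label{eq:load}
\|\omega\|_u&=\max_{\emptyset\neq S\subsetneq V}\frac{|\omega(S)|}{u(\partial S)}\nonumber\\
&=\min\{\sigma\geq0:\ \omega=Ag\text{ for some }|g|\leq\sigma u\}.
\end{align}
The two expressions agree by the max-flow min-cut theorem. Load one means that some cut is used to its full capacity.

Let $\U\subset\one^\perp$ be a compact set that contains a nonzero vector, and let $0<\gamma\leq\pi/2$. Call $b\geq0$ \emph{$(\U,\gamma)$-robust} if, for every measurable $\omega:[0,\infty)\to\U$, the solution of \eqref{eq:model} with $\theta(0)=0$ satisfies $|y_l(t)|\leq\gamma$ for all $l\in E$ and $t\geq0$. We compare
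\[
\mathcal B(\U,\gamma)=\inf\{\one^Tb:\ b\text{ is }(\U,\gamma)\text{-robust}\}
\]
with the cut budget $\mathcal C(\U)$. This is the least $\one^Tu$ over all $u\geq0$ such that $|\omega(S)|\leq u(\partial S)$ for all $\omega\in\U$ and $S\subset V$.

\begin{proposition}\label{prop:cut}
If $b$ is $(\U,\gamma)$-robust, then $|\omega(S)|\leq b(\partial S)\sin\gamma$ for all $\omega\in\U$ and $S\subset V$. Hence $\mathcal B(\U,\gamma)\geq\mathcal C(\U)/\sin\gamma$.
\end{proposition}
\begin{proof}
Hold $\omega$ constant. The solution is bounded, because $\one^T\theta=0$, $|y|\leq\gamma$ and $G$ is connected. The derivative of $\sum_{i\in S}\theta_i$ differs from $\omega(S)$ by at most $b(\partial S)\sin\gamma$. If the inequality failed, this sum would be unbounded.
\end{proof}

The problem is to find weights that come close to this necessary condition and keep the vulnerability of a given design.

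\section{Design Framework}\label{sec:framework}
The main result is the following. One may take $u$ to be the optimum of~\cite{Nagpal}, or the weights of an existing grid.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $u\in\X$, $0<\epsilon\leq1/2$, $\omega^{(0)}\perp\one$, and
\[
K=\frac{C\ln n}{\sqrt\epsilon},\qquad \frac{6\|\omega^{(0)}\|_u}{\sqrt\epsilon}\leq\gamma_0\leq1.
\]
Then there are weights $b\in\X$ with $b\geq(1-\epsilon)u$, and a stable synchronized state $\theta^{(0)}$ for $b$ and $\omega^{(0)}$, such that:
\begin{enumerate}
\item[(i)] $|y^{(0)}_l|\leq\gamma_0$ for all $l\in E$, and for every node $k$,
\[
\M_k(b)\leq\frac{\hat\M_k(u)}{(1-\epsilon)\cos\gamma_0}.
\]
\item[(ii)] Let $\sigma>0$ satisfy
\begin{equation}\label{eq:amp}
K^2\sigma(\gamma_0+K\sigma)\leq1.
\end{equation}
For every measurable $\tilde\omega$ with $\|\tilde\omega(t)\|_u\leq\sigma$ for all $t$, the solution of \eqref{eq:model} starting at $\theta^{(0)}$ satisfies
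\[
|y_l(t)-y_l^{(0)}|\leq K\sigma\quad\text{for all }l\in E,\ t\geq0.
\]
\item[(iii)] If, in addition, $\tilde\omega$ is continuously differentiable, $\tilde\omega(0)=0$ and $\|\dot{\tilde\omega}(t)\|_u\leq\sigma'$ for all $t$, then $|\dot\theta_i(t)-\dot\theta_j(t)|\leq K\sigma'$ for all $(i,j)\in E$ and $t\geq0$.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:amp} always holds for $\sigma\leq1/(2K^2)$. If $\omega^{(0)}=0$, we may take $\gamma_0=0$, and then it holds for $\sigma\leq K^{-3/2}$. The proof gives $C=2112$, which we have not tried to optimize.

\subsection{Localization in Space and Time}
For $w\geq0$ with $G(w)$ connected, define
\[
H_{lp}(w)=\int_0^\infty\big|a_l^Te^{-t\LL(w)}a_p\big|\,dt,\qquad l,p\in E.
\]
In the linearized model, this is the largest swing on edge $l$ that an injection of amplitude one across edge $p$ can cause. The integrand is at most $2e^{-\lambda_2t}$, where $\lambda_2>0$ is the second eigenvalue of $\LL(w)$. So $H(w)$ is finite and continuous in $w$. For a vector $\alpha$ that vanishes wherever $w$ does, put $Q(\alpha)=\sum_{l:w_l>0}\alpha_l^2/w_l$.

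\begin{theorem}\label{thm:loc}
Let $\Lambda=132\ln n$. For all such $w$, and all $\alpha,\beta\geq0$ that vanish wherever $w$ does,
\[
\alpha^TH(w)\beta\leq\Lambda\sqrt{Q(\alpha)Q(\beta)}.
\]
\end{theorem}

Static localization is the same inequality with the absolute value outside the integral. In the static case one may represent $\LL^\dagger$ by a heat flow whose node masses are chosen to suit $\alpha$. Here the masses are fixed by \eqref{eq:model}. We recover that freedom by viewing $\partial_t+\LL$ as the Laplacian of a directed network, for which we need a directed form of the inequality of~\cite{GNS}.

A \emph{balanced network} is a finite set with arc weights $c(x,x')\geq0$, strongly connected, such that $\sum_{x'}c(x,x')=\sum_{x'}c(x',x)$ for every $x$. Its Laplacian is
\[
(\mathcal L\phi)(x)=\sum_{x'}c(x,x')\big(\phi(x)-\phi(x')\big).
\]

\begin{lemma}\label{lem:directed}
In a balanced network with $M$ nodes, let $F$ be a set of pairs $l=\{x,x'\}$, with vectors $a_l=e_x-e_{x'}$ and weights $0<w_l\leq\min\{c(x,x'),c(x',x)\}$. Then, for all $\alpha\geq0$,
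\[
\sum_{l,p\in F}\alpha_l\alpha_p|a_l^T\mathcal L^\dagger a_p|\leq2\ln M\sum_{l\in F}\frac{\alpha_l^2}{w_l}.
\]
\end{lemma}

Lemma~\ref{lem:directed} is proved in Appendix~\ref{app:directed}.

\begin{proof}[Proof of Theorem~\ref{thm:loc}]
Delete the edges of weight zero. The matrix $(\sqrt{w_l}H_{lp}\sqrt{w_p})$ is symmetric and nonnegative, so its norm is the maximum of its quadratic form over nonnegative unit vectors. It therefore suffices to treat $\beta=\alpha$.

Let $v_2,\dots,v_n$ be orthonormal eigenvectors of $\LL=\LL(w)$ with eigenvalues $\lambda_i>0$. We use two facts:
\begin{equation}\label{eq:eig}
\sum_i(a_l^Tv_i)^2=2,\qquad w_l|a_l^Tv_i|\leq\tfrac12\lambda_i\sqrt n.
\end{equation}
The first is Parseval's identity. For the second, assume $a_l^Tv_i\neq0$, and let $S$ be a superlevel set of $v_i$ that separates the ends of $l$. Every edge leaving $S$ contributes a nonnegative amount to $(\LL v_i)(S)$. Hence $w_l|a_l^Tv_i|\leq\lambda_iv_i(S)\leq\lambda_i\|v_i\|_1/2\leq\lambda_i\sqrt n/2$.

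\textbf{Step 1: Edges of comparable weight.} Suppose that $\alpha$ is supported on a set $F$ of edges whose weights differ by a factor of at most $n^{12}$. Both $H$ and $Q$ are homogeneous of degree $-1$ in $w$, so we may assume $n^{-14}\leq w_l\leq n^{-2}$ on $F$.

Put $N=n^{30}$. On $V\times\mathbb Z_N$, place a copy of the weighted graph in each layer, with each edge giving an arc in both directions. Add an arc of weight one from $(i,s)$ to $(i,s-1)$ for all $i$ and $s$. This network is balanced, has $n^{31}$ nodes, and satisfies
\[
(\mathcal L\phi)_s=(I+\LL)\phi_s-\phi_{s-1}.
\]
If the right-hand side is $a_p$ in layer $0$ and zero elsewhere, a solution is
\[
\phi^p_s=\sum_{r\geq0}(I+\LL)^{-(s+rN+1)}a_p,\qquad0\leq s<N.
\]
Solutions are unique up to constants, and a source in another layer gives a shifted solution. Apply Lemma~\ref{lem:directed} to all $N$ copies of $F$, with the same $\alpha$ in each layer, and divide by $N$:
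\begin{equation}\label{eq:discrete}
\sum_{l,p\in F}\alpha_l\alpha_p\sum_{s=0}^{N-1}|a_l^T\phi_s^p|\leq62\ln n\;Q(\alpha).
\end{equation}

We now return to continuous time. For $\lambda>0$, put
\[
d_\lambda(t)=(1+\lambda)^{-\lfloor t\rfloor-1},\quad k_\lambda(t)=1_{t<N}\sum_{r\geq0}d_\lambda(t+rN).
\]
The inner sum in \eqref{eq:discrete} is the $L^1(0,\infty)$ norm of $\sum_ik_{\lambda_i}(t)(a_l^Tv_i)(a_p^Tv_i)$. Replacing $k_\lambda(t)$ by $e^{-\lambda t}$ gives $H_{lp}$.

Both $e^{-\lambda t}$ and $d_\lambda$ have integral $1/\lambda$. Both lie below $(1+\lambda)d_\lambda$, whose integral is $1+1/\lambda$. Their $L^1$ distance is therefore at most $2$. Also,
\[
\|k_\lambda-d_\lambda\|_{L^1}=\frac{2(1+\lambda)^{-N}}{\lambda}\leq\frac2{N\lambda^2}.
\]
By \eqref{eq:eig}, for $l,p\in F$ the entry $H_{lp}$ exceeds the inner sum in \eqref{eq:discrete} by at most
\[
\sum_i\Big(2+\frac2{N\lambda_i^2}\Big)|a_l^Tv_i||a_p^Tv_i|\leq4+\frac{n^2}{2Nw_lw_p}\leq\frac92.
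\]
Since $m\leq n^2/2$, we have $(\one^T\alpha)^2\leq Q(\alpha)\sum_{l\in F}w_l\leq Q(\alpha)/2$. Thus
\begin{equation}\label{eq:window}
\alpha^TH\alpha\leq\big(62\ln n+\tfrac94\big)Q(\alpha).
\end{equation}

\textbf{Step 2: General weights.} For $j\in\mathbb Z$, let
\[
F_j=\{l:\ n^{6j}\leq w_l<n^{6j+12}\}.
\]
Each edge lies in two of these sets. By \eqref{eq:window}, the pairs $(l,p)$ that lie in a common $F_j$ contribute at most $(124\ln n+9/2)Q(\alpha)$ to $\alpha^TH\alpha$.

In any other pair, one weight exceeds the other by a factor of $n^6$, say $w_l\geq n^6w_p$. By \eqref{eq:eig},
\[
H_{lp}\leq\sum_i\frac{|a_l^Tv_i||a_p^Tv_i|}{\lambda_i}\leq\frac{\sqrt n\sqrt{2n}}{2w_l}\leq\frac{n^{-2}}{\sqrt{w_lw_p}}.
\]
These pairs contribute at most $n^{-2}mQ(\alpha)\leq Q(\alpha)/2$. Finally, $124\ln n+5\leq132\ln n$ for $n\geq2$.
\end{proof}

\subsection{Reallocating the Budget}
Theorem~\ref{thm:loc} controls the average edge. To control every edge, we place the free part of the budget so that its average is taken over the worst edges.

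\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $K=16\Lambda/\sqrt\epsilon$. Let $\varphi$ be the continuously differentiable function that equals $\sin$ on $[-1,1]$ and has slope $\cos1$ elsewhere. Then $1/2\leq\varphi'\leq1$. For $x$ in the simplex $\{x\geq0:\one^Tx=1\}$, put
\[
b=(1-\epsilon)u+\epsilon x\in\X.
\]
Note that $b\geq u/2$ and $b\geq\epsilon x$.

\textbf{Step 1: Two averaged bounds.} The equation $A(b\,\varphi(A^T\theta))=\omega^{(0)}$ is the stationarity condition of a strongly convex function on $\one^\perp$. It has a unique solution $\theta^{(0)}\in\one^\perp$, which is continuous in $x$ by the implicit function theorem. Put $y^{(0)}=A^T\theta^{(0)}$, $\rho=\|\omega^{(0)}\|_u$ and $Y=\sum_lb_l(y^{(0)}_l)^2$. Multiplying the equation by $\theta^{(0)}$ and using \eqref{eq:load} gives
\[
\tfrac12Y\leq(\omega^{(0)})^T\theta^{(0)}\leq\rho\sum_lu_l|y^{(0)}_l|\leq\rho\sqrt{2Y}.
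\]
Hence $Y\leq8\rho^2$, and
\begin{equation}\label{eq:avg1}
\sum_lx_l|y_l^{(0)}|\leq\sqrt{Y/\epsilon}\leq\gamma_0/2.
\end{equation}
Next put $w=b\,\varphi'(y^{(0)})\geq b/2$ and $\Gamma=H(w)b$. For these weights $Q(x)\leq2/\epsilon$ and $Q(b)\leq2$. Theorem~\ref{thm:loc} gives
\begin{equation}\label{eq:avg2}
\sum_lx_l\Gamma_l\leq2\Lambda/\sqrt\epsilon=K/8.
\end{equation}

\textbf{Step 2: The fixed point.} Define the continuous scores
\[
s_l(x)=|y_l^{(0)}|/\gamma_0+4\Gamma_l/K.
\]
If $\gamma_0=0$, then $y^{(0)}=0$ and we omit the first term. By \eqref{eq:avg1} and \eqref{eq:avg2}, $x^Ts(x)\leq1$ for every $x$. Let $\pi_l(x)=\max\{s_l(x)-1,0\}$. By Brouwer's theorem, the map
\[
x\mapsto\frac{x+\pi(x)}{1+\one^T\pi(x)}
\]
has a fixed point, and at that point $(\one^T\pi)x=\pi$. If $\pi\neq0$, then $x$ is supported on edges with $s_l>1$, contradicting $x^Ts\leq1$. So $\pi=0$, and therefore
\begin{equation}\label{eq:all}
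|y^{(0)}_l|\leq\gamma_0,\qquad\Gamma_l\leq K/4\qquad\text{for all }l\in E.
\end{equation}

Fix this $x$. Since $\gamma_0\leq1$, the vector $\theta^{(0)}$ is a synchronized state of \eqref{eq:model}, and $w=b\cos y^{(0)}$. Its Jacobian is $-\LL(w)$, so it is exponentially stable up to rotation. Moreover, $\LL(w)\succeq(1-\epsilon)\cos\gamma_0\,\LL(u)$, and the two matrices have the same kernel. Taking pseudoinverses proves (i).

\textbf{Step 3: The nonlinear dynamics.} This step is a small-gain argument of the kind used in~\cite{Lee}. Suppose that $\dot\zeta=-\LL(w)\zeta+h$, $\zeta(0)=0$, and $\|h\|_b\leq\eta$ on $[0,t]$. By variation of constants, \eqref{eq:load} and \eqref{eq:all},
\begin{equation}\label{eq:gain}
|a_l^T\zeta(t)|\leq\eta\sum_pH_{lp}(w)b_p\leq K\eta/4.
\end{equation}

Put $\delta=K\sigma$, so that \eqref{eq:amp} reads $\delta(\gamma_0+\delta)\leq1/K$. The deviation $\zeta=\theta-\theta^{(0)}$, with $z=A^T\zeta$, solves the equation above with $h=\tilde\omega-A(br)$, where
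\[
r=\sin(y^{(0)}+z)-\sin y^{(0)}-z\cos y^{(0)}.
\]
As long as $|z|\leq\delta$, Taylor's theorem gives $|r|\leq\delta^2(\gamma_0+\delta)/2\leq\sigma/2$. Also $\|\tilde\omega\|_b\leq2\sigma$. Then \eqref{eq:gain} gives $|z|\leq5\delta/8$. By continuity, $\|z\|_\infty$ never reaches $\delta$, which proves (ii).

For (iii), take $\zeta=\dot\theta$. Then $\zeta(0)=0$ and
\[
h=\dot{\tilde\omega}-A\big(b(\cos y-\cos y^{(0)})A^T\zeta\big).
\]
By (ii), $|\cos y-\cos y^{(0)}|\leq\delta(\gamma_0+\delta)\leq1/K$. Let $Z$ be the maximum of $\|A^T\zeta\|_\infty$ on $[0,t]$. Then \eqref{eq:gain} gives $Z\leq K\sigma'/2+Z/4$, so $Z\leq K\sigma'$.
\end{proof}

\subsection{The Budget that Ensures Synchronicity}
\begin{corollary}\label{cor:budget}
There is an absolute constant $C'$ such that, for every $G$, $\U$ and $0<\gamma\leq\pi/2$,
\[
\frac1{\sin\gamma}\leq\frac{\mathcal B(\U,\gamma)}{\mathcal C(\U)}\leq C'\max\Big\{\frac{\ln n}\gamma,\ \ln^{3/2}n\Big\}.
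\]
\end{corollary}
\begin{proof}
The left inequality is Proposition~\ref{prop:cut}. Let $u^*$ attain $\mathcal C=\mathcal C(\U)$, and put $u=\frac12(u^*/\mathcal C+\one/m)\in\X$. Then $\|\omega\|_u\leq2\mathcal C$ on $\U$. Take $b$ from Theorem~\ref{thm:main} with $\epsilon=1/2$, $\omega^{(0)}=0$ and $\gamma_0=0$. Let $\delta=\min\{\gamma,K^{-1/2}\}$ and $B=2\mathcal CK/\delta$.

After a rescaling of time, weights $Bb$ with input $\omega$ are equivalent to weights $b$ with input $\omega/B$. This input has load at most $\sigma=\delta/K$, which satisfies \eqref{eq:amp}. By (ii), $Bb$ is $(\U,\gamma)$-robust.
\end{proof}

\section{Interpretations}\label{sec:interp}
We now show that the reallocation is needed and that the logarithm is optimal. Both facts can be seen on the path with nodes $1,\dots,n$ and edges $l=(l,l+1)$ for $1\leq l\leq m=n-1$.

\subsection{The Least Vulnerable Design Can Be Fragile}
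On a tree, the formula of~\cite{Nagpal} for the minimizer of $\hat\M_k$ simplifies. The weight of an edge is proportional to the number of nodes that it separates from $k$. On the path with $k=2$, this gives $u=\nu/(\one^T\nu)$, where $\nu_1=1$ and $\nu_l=n-l$ for $l\geq2$.

\begin{proposition}\label{prop:fragile}
Let $n\geq3$, use the weights $u$, and start from $\theta(0)=0$. For $\sigma>0$, apply the step $\omega=\sigma(ne_2-\one)/(\one^T\nu)$. Then $\|\omega\|_u=\sigma$, but
\[
\sup_{t\geq0}|\theta_1(t)-\theta_2(t)|\geq\sigma\sqrt n/16.
\]
\end{proposition}

The proof is in Appendix~\ref{app:fragile}. Up to the choice of frame, the step acts only at the node that the design protects. For $\sigma<1$ it has a steady state in which every phase difference has size $\arcsin\sigma$. Nevertheless, a load of order $n^{-1/2}$ drives the first line through a full turn. By Theorem~\ref{thm:main}, reallocating one percent of the budget reduces the amplification to $O(\log n)$.

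The exponent of $\epsilon$ in Theorem~\ref{thm:main} cannot be improved. On a cycle with $q+1$ edges, let $u$ vanish on one edge $l$ and equal $1/q$ on the others, and let $\epsilon=q^{-2}$. The injection $\sigma a_l/q$ has load $\sigma$. For $b\in\X$ with $b\geq(1-\epsilon)u$, the effective conductance between the ends of $l$ is at most $\epsilon+q^{-2}$. So the linearized steady response on $l$ is at least $\sigma/(2\sqrt\epsilon)$.

\subsection{A Lower Bound for All Weights on a Path}
On the path, let $\U=\{Ag:\|g\|_\infty\leq1\}$, so that $\mathcal C(\U)=m$. The weights $b_l=1/\sin\gamma$ give every constant $\omega\in\U$ a steady state with $|y|\leq\gamma$. For steady states the cut bound is therefore exact. Time dependence changes this.

\begin{theorem}\label{thm:lower}
For this set $\U$ and every $0<\gamma\leq\pi/3$,
\[
\mathcal B(\U,\gamma)\geq\frac{\mathcal C(\U)}{4\sin\gamma}\Big\lfloor\frac{\log_2m}{15}\Big\rfloor.
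\]
\end{theorem}

For uniform weights and linear coupling, this reflects the classical failure of $L^\infty$ estimates for second derivatives in the heat equation. The proof must also handle the nonlinearity and arbitrary weights. It sends a sequence of ever shorter and narrower pulses toward one edge.

\begin{proof}
Let $b$ be $(\U,\gamma)$-robust. By Proposition~\ref{prop:cut}, $b>0$. For an input $\omega=Ag(t)$ with $|g|\leq1$, the flows $f=b\sin y$ satisfy
\begin{equation}\label{eq:flow}
\dot f_z=c_z(t)\,\Delta(f-g)_z,\qquad1\leq z\leq m.
\end{equation}
Here $\Delta$ is the second difference, $f$ and $g$ vanish at $0$ and $m+1$, and $c_z=b_z\cos y_z\in[b_z/2,b_z]$. For an edge $o$, put
\[
M_o(r)=\sum_{1\leq z\leq m,\ |z-o|\leq r}1/b_z.
\]
Let $q=2^{15}$, $J=\lfloor\log_qm\rfloor$, $r_j=q^j$ and $R_j=q^{j+1}/2$. Call $j\in\{0,\dots,J-1\}$ \emph{good} for $o$ if
\[
16r_j<o\leq m-16r_j\quad\text{and}\quad M_o(R_j)\geq32M_o(16r_j).
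\]

\textbf{Step 1: Each $j$ is good for at least $m/2$ edges.} Write $r=r_j$ and $R=R_j$, and note that $qr\leq m$. Split the edges into consecutive blocks of length at most $R/2=2^{13}r$, using at most $2m/(2^{13}r)$ blocks. For one block, let $M^+$ be the sum of $1/b_z$ over the edges within distance $16r$ of it. Every $o$ in the block has $M_o(R)\geq M^+$, while the sum of $M_o(16r)$ over the block is at most $33rM^+$.

So at most $32\cdot33\,r$ edges of each block violate the second condition, which is fewer than $0.26m$ in total. At most $32r<0.01m$ edges violate the first.

\textbf{Step 2: The input.} Fix $o$, and put
\[
s_j=r_jM_o(r_j),\quad t_j=R_jM_o(R_j),\quad t_*=s_J.
\]
Then $s_j\leq t_j/2$ and $t_j\leq s_{j+1}/2$. Let $\chi_j$ be the continuous function that vanishes outside $[s_j/2,t_j]$, equals one on $[s_j,t_j/2]$, and is linear on the two remaining intervals. Let $I_j=\{z:|z-o|\leq16r_j\}$. Use the input
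\[
g_z(t_*-s)=\sum_{j\text{ good for }o}\chi_j(s)1_{I_j}(z),\qquad0\leq s\leq t_*,
\]
and $g=0$ after time $t_*$. The pulses do not overlap in time, so $0\leq g\leq1$. Also $g(0)=g(t_*)=0$.

This input determines the coefficients $c_z(t)$. Let $X_s$, $0\leq s\leq t_*$, be the random walk that starts at $o$, jumps from $z$ to each neighbor at rate $c_z(t_*-s)$, and is absorbed at $0$ and $m+1$. Differentiate $\mathbb E[(f-g)_{X_s}(t_*-s)]$ in $s$. By \eqref{eq:flow}, the term containing $\dot f$ cancels the generator term. Since $f(0)=0$, integration gives
\begin{equation}\label{eq:rep}
f_o(t_*)=\sum_{j\text{ good for }o}\int_0^{t_*}\chi_j'(s)\,\mathbb P(X_s\in I_j)\,ds.
\end{equation}

\textbf{Step 3: Each pulse contributes at least $1/2$.} Let $\xi(s)=\mathbb E|X_s-o|$. Let $\tau_z(s)$ be the expected time spent at $z\in\{1,\dots,m\}$ up to time $s$. The second difference of $|\cdot-z|$ is $2$ at $z$ and zero elsewhere. Hence
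\[
b_z\tau_z(s)\leq\mathbb E|X_s-z|-|o-z|\leq2b_z\tau_z(s).
\]
By the triangle inequality,
\begin{equation}\label{eq:occ}
\frac{\xi(s)-2|o-z|}{2b_z}\leq\tau_z(s)\leq\frac{\xi(s)}{b_z}.
\end{equation}
Summing the left inequality over $|z-o|\leq r$ gives $(\xi(s)-2r)M_o(r)\leq2s$. Therefore
\[
\xi(s)\leq4r\quad\text{whenever }s\leq rM_o(r).
\]

For $s\leq s_j$, Markov's inequality now gives $\mathbb P(X_s\in I_j)\geq3/4$. So the rising part of $\chi_j$ contributes at least $3/4$ to \eqref{eq:rep}. By \eqref{eq:occ}, the falling part subtracts at most
\[
\frac2{t_j}\sum_{z\in I_j}\tau_z(t_j)\leq\frac{8R_jM_o(16r_j)}{R_jM_o(R_j)}\leq\frac14.
\]
Thus $f_o(t_*)$ is at least half the number of indices that are good for $o$. Robustness gives $f_o(t_*)\leq b_o\sin\gamma$. Summing over $o$ and using Step~1 yields $\one^Tb\,\sin\gamma\geq mJ/4$.
\end{proof}

Together, Corollary~\ref{cor:budget} and Theorem~\ref{thm:lower} show that, uniformly for $0<\gamma\leq(\ln n)^{-1/2}$ and $n\geq3$,
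\[
\sup_{G,\,\U}\frac{\mathcal B(\U,\gamma)}{\mathcal C(\U)}=\Theta\Big(\frac{\log n}{\gamma}\Big),
\]
where $G$ ranges over connected graphs with $n$ nodes. In particular, the factor $\ln n$ in Theorem~\ref{thm:main} is optimal.

\section{High Voltage Electric Grid Application}\label{sec:grid}
We interpret the results for the lossless first-order grid model used in~\cite{Nagpal}.

\subsection{Scenario 1}
\begin{quote}
A planner knows the schedule $\omega^{(0)}$ and a set $\U$ of possible forecast errors, but nothing about their timing. Can the vulnerability of the renewable buses $V'$ be kept near its optimum while every line is protected?
\end{quote}

Fix $\rho,\sigma>0$ and $0<\epsilon\leq1/2$ such that $\gamma_0=6\rho/\sqrt\epsilon\leq1$ and \eqref{eq:amp} holds. Call $b'\in\X$ \emph{statically admissible} if it has a steady state for $\omega^{(0)}$ with $|y|\leq\rho$ and, for each constant error in $\U$, a steady state whose phase differences are within $\sigma$ of those. Assume that such a design exists. Let $u$ solve the convex problem
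\begin{align*}
\min_{u\in\X}\ &\max_{k\in V'}\hat\M_k(u)\\
\text{s.t. }&\|\omega^{(0)}\|_u\leq\rho,\qquad\|\tilde\omega\|_u\leq\sigma\ \text{ for all }\tilde\omega\in\U.
\end{align*}
This adds linear cut constraints to the problem of~\cite{Nagpal}. The minimum is attained, because $\hat\M_k(u)\geq1/(n^2u(\partial S))$ for every cut, by Thomson's principle.

Every statically admissible $b'$ is feasible, by \eqref{eq:load}, and satisfies $\M_k(b')\geq\hat\M_k(b')$. Theorem~\ref{thm:main}, applied to $u$, therefore gives $b\in\X$ such that
\[
\max_{k\in V'}\M_k(b)\leq\frac{\max_{k\in V'}\M_k(b')}{(1-\epsilon)\cos\gamma_0}
\]
for every statically admissible $b'$. Its scheduled phase differences are at most $\gamma_0$. Under every time course of errors in $\U$, no line swings by more than $K\sigma$.

\subsection{Scenario 2}
\begin{quote}
Power electronics could retune the susceptance of each line, anywhere between zero and its installed value, as the injections change. How much installed susceptance can this save over a fixed design?
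\end{quote}

The proof of Proposition~\ref{prop:cut} uses only that line $l$ carries at most $b_l\sin\gamma$. It therefore applies to the installed values under any control law, even one that knows the future injections. Such a grid needs a budget of at least $\mathcal C(\U)/\sin\gamma$. By Corollary~\ref{cor:budget}, retuning saves at most a factor $O(\log n+\gamma\log^{3/2}n)$, on every topology and for every uncertainty set.

\section{Conclusion}
Every design lies close to one that withstands all time-varying perturbations of bounded load, with only logarithmic amplification and almost the same vulnerability. The logarithm is the true worst-case price of this guarantee at small angles.

Three limitations remain. First, for angle limits above $(\log n)^{-1/2}$, the upper and lower bounds on the budget differ by a factor of up to $\sqrt{\log n}$. Second, the theorem establishes existence. A candidate design can be checked through \eqref{eq:all}, but we have no polynomial time method to find one, and the corresponding static question is left open in~\cite{GHRS}. The constants are also too large for direct use on small grids. Third, the model has no inertia. Two oscillators with inertia $m_0$ and unit damping and weight resonate with linearized gain at least $\sqrt{2m_0}$, so a second-order version of Theorem~\ref{thm:main} must depend on the ratio of inertia to damping.

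\appendices
\section{Proof of Lemma~\ref{lem:directed}}\label{app:directed}
We adapt the heat kernel and entropy argument of~\cite{GNS}. Symmetry is replaced by the use of both the network and its reversal.

\begin{proof}
Fix $\eta>0$. Put $\mu(x)=\eta+\sum_{l\in F,\,l\ni x}\alpha_l^2/w_l$, $D=\diag(\mu)$ and $|\mu|=\sum_x\mu(x)$. Let
\[
h_\tau=e^{-\tau D^{-1}\mathcal L}D^{-1},\qquad\text{so that }h_{2\tau}=h_\tau Dh_\tau.
\]
By balance, $\mathcal L^T$ is the Laplacian of the reversed network, which satisfies the same hypotheses. Its kernel is $h_\tau^T$. Write $\rho^z_\tau=h_\tau e_z$ and $\hat\rho^z_\tau=h_\tau^Te_z$.

The function $\rho=\rho_\tau^z$ solves $D\dot\rho=-\mathcal L\rho$, starting from $e_z/\mu(z)$. It satisfies $\mu^T\rho=1$. By strong connectivity, it is positive for $\tau>0$ and converges exponentially to $\one/|\mu|$. It follows that $\phi=\int_0^\infty h_\tau a_p\,d\tau$ converges and solves $\mathcal L\phi=a_p$. Hence
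\begin{equation}\label{eq:split}
a_l^T\mathcal L^\dagger a_p=2\sum_z\mu(z)\int_0^\infty(a_l^T\rho_\tau^z)(a_p^T\hat\rho_\tau^z)\,d\tau.
\end{equation}

Put $\mathcal I(\rho)=\sum_{l\in F}w_l(a_l^T\rho)(a_l^T\ln\rho)$. For $s,t>0$ we have $(s-t)^2\leq\frac{s+t}2(s-t)\ln\frac st$. The Cauchy--Schwarz inequality and $\mu^T\rho=1$ then give
\begin{align}\label{eq:cs}
\Big(\sum_{l\in F}\alpha_l|a_l^T\rho|\Big)^2&\leq\mathcal I(\rho)\sum_{l=\{x,x'\}\in F}\frac{\alpha_l^2}{w_l}\,\frac{\rho(x)+\rho(x')}2\nonumber\\
&\leq\tfrac12\mathcal I(\rho).
\end{align}

Let $\mathcal E(\tau)=\sum_x\mu(x)\rho(x)\ln\rho(x)$. Then
\[
-\mathcal E'=\sum_{x,x'}c(x,x')\big(\rho(x)-\rho(x')\big)\ln\rho(x).
\]
By balance, $\sum_{x,x'}c(x,x')(\psi(x)-\psi(x'))=0$ for every $\psi$. Subtract this identity with $\psi=\rho\ln\rho-\rho$:
\[
-\mathcal E'=\sum_{x,x'}c(x,x')\Big[\rho(x')\ln\frac{\rho(x')}{\rho(x)}-\rho(x')+\rho(x)\Big].
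\]
Each bracket is nonnegative. The brackets for the two orientations of $l\in F$ sum to $(a_l^T\rho)(a_l^T\ln\rho)$. Hence $-\mathcal E'\geq\mathcal I(\rho)$, and
\begin{equation}\label{eq:ent}
\int_0^\infty\mathcal I(\rho^z_\tau)\,d\tau\leq\mathcal E(0)-\mathcal E(\infty)=\ln\frac{|\mu|}{\mu(z)}.
\end{equation}

Both \eqref{eq:cs} and \eqref{eq:ent} also hold for $\hat\rho^z_\tau$. Take absolute values in \eqref{eq:split}, sum against $\alpha_l\alpha_p$, and use $2st\leq s^2+t^2$. This gives
\[
\sum_{l,p\in F}\alpha_l\alpha_p|a_l^T\mathcal L^\dagger a_p|\leq\sum_z\mu(z)\ln\frac{|\mu|}{\mu(z)}\leq|\mu|\ln M.
\]
Since $|\mu|=\eta M+2\sum_{l\in F}\alpha_l^2/w_l$, the lemma follows as $\eta\to0$.
\end{proof}

\section{Proof of Proposition~\ref{prop:fragile}}\label{app:fragile}
\begin{proof}
The unique flow $g$ with $Ag=\omega$ has $|g|=\sigma u$, so $\|\omega\|_u=\sigma$. After rescaling time and changing the rotating frame, the dynamics are
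\[
\dot\theta=\sigma ne_2-A(\nu\sin y),\qquad\theta(0)=0.
\]
Let $\gamma=\max_{0\leq t\leq1}|y_1(t)|$. On $[0,1]$ we have $|\dot\theta_1|\leq\gamma$, and hence $\theta_2\leq2\gamma$. The dynamics are a gradient flow, so for $t\leq1$,
\[
\int_0^t\|\dot\theta\|_2^2+\sum_l\nu_l(1-\cos y_l(t))=\sigma n\theta_2(t)\leq W,
\]
where $W=2\sigma n\gamma$. Thus $\|\theta(1)\|_2^2\leq W$, and $\sum_l\nu_l\sin^2y_l\leq2W$ on $[0,1]$.

Let $\kappa=1-n^{-1/2}$, $\psi_1=1$, and $\psi_i=\kappa^{i-2}$ for $i\geq2$. Summing geometric series gives $\|\psi\|_2^2\leq2\sqrt n$ and $\sum_l\nu_l(a_l^T\psi)^2\leq\sqrt n$. Multiply the dynamics by $\psi^T$, integrate over $[0,1]$, and apply the Cauchy--Schwarz inequality:
\begin{align*}
\sigma n&=\psi^T\theta(1)+\int_0^1\sum_l\nu_l(a_l^T\psi)\sin y_l\,dt\\
&\leq2\big(2W\sqrt n\big)^{1/2}=4\sqrt{\sigma\gamma}\,n^{3/4}.
\end{align*}
Hence $\gamma\geq\sigma\sqrt n/16$.
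\end{proof}

\begin{thebibliography}{9}
\bibitem{Tyloo} M. Tyloo, L. Pagnier, and P. Jacquod, ``The key player problem in complex oscillator networks and electric power grids: Resistance centralities identify local vulnerabilities,'' \emph{Science Advances}, vol. 5, no. 11, 2019.
\bibitem{Nagpal} S. V. Nagpal, G. G. Nair, F. Parise, and C. L. Anderson, ``Designing robust networks of coupled phase-oscillators with applications to the high voltage electric grid,'' arXiv:2201.00929, 2022.
\bibitem{Fazlyab} M. Fazlyab, F. D\"orfler, and V. M. Preciado, ``Optimal network design for synchronization of coupled oscillators,'' arXiv:1503.07254, 2015.
\bibitem{Ogbonna} G. Ogbonna, D. Bindel, and C. L. Anderson, ``Minimizing the expected cost of synchronization in lossless power networks,'' arXiv:2605.05105, 2026.
\bibitem{Jafarpour} S. Jafarpour and F. Bullo, ``Synchronization of Kuramoto oscillators via cutset projections,'' arXiv:1711.03711, 2017.
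\bibitem{Lee} D. Lee, L. Aolaritei, T. L. Vu, and K. Turitsyn, ``Robustness against disturbances in power systems under frequency constraints,'' arXiv:1803.00817, 2018.
\bibitem{SRS} A. Schild, S. Rao, and N. Srivastava, ``Localization of electrical flows,'' arXiv:1708.01632, 2017.
\bibitem{GNS} O. Gurel-Gurevich, A. Nachmias, and S. Sachdeva, ``A tight bound on localization of electrical flows,'' preprint, 2026. The bound is restated as Lemma 3 of \cite{GHRS}.
\bibitem{GHRS} G. Goranci, M. Henzinger, H. R\"acke, and A. R. Sricharan, ``Single electrical routing is an optimal oblivious routing,'' arXiv:2612.36280, 2026.
\end{thebibliography}
\end{document}
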